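# The least favorable noise for estimating a change-point in the mean function of functional data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately a change in the mean function can be dated when the errors are independent and identically distributed and only their covariance is specified. Let the change have finite Mahalanobis norm $\delta$, be fixed or shrink along a fixed direction, and occur in a known interior fraction of the sample. If $\alpha\to0$ and $\log(1/\alpha)=o(n\delta^2)$, the smallest error that can be guaranteed with probability $1-\alpha$ is asymptotic to $\log(1/\alpha)/J(\delta)$. The function $J$ is given by the lowest characteristic value of Mathieu's equation. A least favorable noise is lattice valued in the direction of the change, and for a fixed change Gaussian noise is strictly easier. The bound is attained by an estimator that knows neither the means, the covariance nor the error law. The same estimator attains the optimal constant for Gaussian errors. Both bounds follow from finite sample inequalities.

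**Keywords:** Change-point estimation; Functional data; Heavy tails; Mathieu function; Minimax theory

**AMS Subject Classification:** Primary 62G05, 62C20; Secondary 62R10, 62G35

## 1 Introduction

Once a change in a sequence of curves has been found, one wants to know how far its estimated date can be from the true one. The law of a random curve is rarely known, so the answer should rest on few assumptions. We consider observations in a separable Hilbert space $H$, such as $\mathcal L^2(\mathcal T)$, that satisfy

$$X_i=\mu+\Delta\,\mathbb I\{i>k^*\}+Y_i,\qquad i=1,\dots,n. \tag{1.1}$$

Here $\Delta\ne0$, and the $Y_i$ are independent, identically distributed and centered, with $\mathbb E\|Y_1\|^2<\infty$ and covariance operator $K$. For a known $\gamma\in(0,1/2)$,

$$\gamma n\le k^*\le(1-\gamma)n. \tag{1.2}$$

The size of the change is its Mahalanobis norm $\delta=\|K^{-1/2}\Delta\|$, defined by

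$$\delta^{-2}=\inf\{\langle v,Kv\rangle:\langle v,\Delta\rangle=1\}. \tag{1.3}$$

Aue, Gabrys, Horváth and Kokoszka (2009) estimated $k^*$ from cumulative sums of principal component scores. For shrinking changes they obtained a Brownian limit. Their result for fixed changes is as follows.

**Theorem 1.1** (Aue *et al.*, 2009). *Let $k^*=\lfloor\theta n\rfloor$ and $\mathbb E\|Y_1\|^4<\infty$. Assume that the leading eigenvalues are distinct and that $\Delta$ is not orthogonal to the retained eigenfunctions of $K+\theta(1-\theta)\Delta\otimes\Delta$. Then the estimation error converges in law to the first maximizer of a two-sided random walk whose halves are independent and drift to $-\infty$. The steps to the right of zero are $\langle v_0,Y_i\rangle-\theta\langle v_0,\Delta\rangle$, for some $v_0$ with $\langle v_0,\Delta\rangle>0$.*

This limit depends on the whole error law, and its tails can be heavy. If $m$ steps have a positive sum, one of their cyclic rearrangements ends at a strict maximum. Hence the limit is at least $m$ with probability no less than

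$$\frac cm\,P\Big(\sum_{i=1}^m\langle v_0,Y_i\rangle>m\theta\langle v_0,\Delta\rangle\Big). \tag{1.4}$$

This is polynomial in $m$ if $\langle v_0,Y_1\rangle$ has a polynomial right tail. For Gaussian errors and $\theta\le1/2$ it is at least $\exp\{-(1+o(1))m\delta^2/8\}$.

Later work allowed dependent errors (Aston and Kirch, 2012) and removed the dimension reduction (Aue, Rice and Sönmez, 2018). The latter paper bases its confidence intervals on the Brownian limit, because the limit for fixed changes involves the unknown error law. Optimality is known in several other senses. Ritov (1990) obtained efficiency for small changes in an unknown distribution, and Puhalskii and Spokoiny (1998) studied large deviation efficiency for known distributions. Verzelen *et al.* (2023) found optimal rates for scalar sub-Gaussian errors. For rates under heavy tails or contamination see Li and Yu (2021) and Tang *et al.* (2026). Hore and Ramdas (2026a, 2026b) construct distribution-free confidence sets and study the order of their size.

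These results do not identify the best guarantee that the covariance alone permits. Let $R_n(\alpha)$ be the infimum of all $x$ for which some real valued estimator $\tilde k$ satisfies

$$P(|\tilde k-k^*|\ge x)\le\alpha$$

for every $k^*$ in (1.2) and every centered error law with covariance $K$. In this definition $\tilde k$ may use $\mu$, $\Delta$ and $K$. We find the exact first order asymptotics of $R_n(\alpha)$, an error law that is least favorable, and an estimator that attains the bound without using $\mu$, $\Delta$ or $K$. To our knowledge the result is new even for scalar observations.

The analogous question for estimating a mean was answered by Catoni (2012) and Lee and Valiant (2022). There, a finite variance permits the Gaussian constant whenever $\log(1/\alpha)=o(n)$. For the date of a fixed change it does not.

Several ingredients come from elsewhere. Least favorable laws and clipped scores go back to Huber (1964). The lattice problem (2.1) below, with its solution by Mathieu functions, is known from uncertainty principles (Opatrný, 1995; Parhizkar *et al.*, 2015). Alghamdi *et al.* (2022) study a related extremal problem for the Kullback–Leibler divergence. Judging a score by two exponential moments is standard in robust testing (see Goldenshluger *et al.*, 2015), and Rademacher penalties are taken from Koltchinskii (2001).

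Section 2 defines the estimator and states the asymptotic results. Section 3 gives the finite sample bounds. The proofs are in Section 4 and the Appendix.

## 2 Change-point estimator and its minimax accuracy

For $\tau>0$ let

$$E(\tau)=\max\Big\{\sum_{j\in\mathbb Z}u_ju_{j+1}-\tau\sum_{j\in\mathbb Z}j^2u_j^2:\ \sum_{j\in\mathbb Z}u_j^2=1\Big\}, \tag{2.1}$$

and put

$$\rho(\delta)=\min_{\tau>0}\{E(\tau)+\tau\delta^{-2}\},\qquad J(\delta)=-2\log\rho(\delta). \tag{2.2}$$

Let $a_0(q)$ be the smallest $a$ for which Mathieu's equation $f''+(a-2q\cos2z)f=0$ has a nonzero $\pi$-periodic solution.

**Proposition 2.1** *Let $0<\delta<\infty$. The extrema in (2.1) and (2.2) are attained, and the following hold.*

*(i)* $\displaystyle \rho(\delta)=\min_{q>0}\frac{4\delta^{-2}-a_0(q)}{2q}$.

*(ii) There is a positive even sequence $(u_j)$, decaying faster than exponentially, with $\sum u_j^2=1$, $\sum j^2u_j^2=\delta^{-2}$ and $\sum u_ju_{j+1}=\rho(\delta)$.*

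*(iii) Let $\tau$ attain the minimum in (2.2), and let $w(x)=2E(\tau)+2\tau x^2$. There is a continuous function $h>0$ with*

$$h(x)+\frac1{h(x+1)}=w(x),\qquad x\in\mathbb R. \tag{2.3}$$

*(iv) $J$ is continuous and $\log(1+\delta^2/4)<J(\delta)<\delta^2/4$. Moreover, $J(\delta)=\log(\delta^2/2)+o(1)$ as $\delta\to\infty$.*

Up to signs and normalization, the $u_j$ are the Fourier coefficients of the Mathieu function $\mathrm{ce}_0$. Their squares will form the least favorable law. The function $\log h$ is a score that works for every law with the same variance.

The estimator learns a score from the two ends of the sample. Fix $y\ge1$ and an integer $N\ge1$ with $N\le k^*\le n-N$. Let $P_0,P_1$ be the laws of an observation before and after the change. Let $\hat P_0,\hat P_1$ be the empirical laws of the first and last $N$ observations. We write $Pf=\int f\,dP$.

A *link* is a continuous piecewise linear function $g:\mathbb R\to[-1,1]$ with finitely many knots, whose knots and values at the knots are rational. Enumerate the links as $g_1,g_2,\dots$. A *score* is a function

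$$\psi(x)=B\,g_j(\langle v,x\rangle-b),\qquad B=s/\sqrt N,\quad j,s\in\mathbb N,\quad v\in H,\quad b\in\mathbb R. \tag{2.4}$$

With independent uniform signs $\sigma_i$, define

$$\hat\Gamma_{j,s}(t)=\mathbb E_\sigma\sup_\psi\Big|\frac1N\sum_{i=1}^N\sigma_i\big(e^{\psi(X_i)}-1\big)\Big|+\mathbb E_\sigma\sup_\psi\Big|\frac1N\sum_{i=1}^N\sigma_i\big(e^{-\psi(X_{n+1-i})}-1\big)\Big|,$$

where the suprema run over the scores with indices $j,s$ and $\|v\|\le t$. For the score (2.4) put

$$\operatorname{pen}(\psi)=6\hat\Gamma_{j,s}(\|v\|)+32(e^B-1)\sqrt{(y+j+s)/N},$$

$$\beta_0(\psi)=-\log\{\hat P_0e^{\psi}+\operatorname{pen}(\psi)\},\qquad\beta_1(\psi)=-\log\{\hat P_1e^{-\psi}+\operatorname{pen}(\psi)\}.$$

The sum $\beta_0+\beta_1$ is bounded above and continuous in $(v,b)$. Using only the two end samples, choose measurably a score $\hat\psi$ that maximizes it to within $1/N$. Write $\hat\beta_0,\hat\beta_1$ for the corresponding values, and set

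$$\hat J=\hat\beta_0+\hat\beta_1,\qquad S(k)=-\sum_{i=N+1}^k\hat\psi(X_i).$$

If $\hat J>0$, the estimator is

$$\hat k_n=\frac1{\hat J}\Big[\max_{N\le k\le n-N}\{S(k)+\hat\beta_1k\}-\max_{N\le k\le n-N}\{S(k)-\hat\beta_0k\}\Big]. \tag{2.5}$$

Otherwise let $\hat k_n=n/2$. Formula (2.5) is the average of the maximizer of $S(k)+\beta k$ over $\beta\in[-\hat\beta_0,\hat\beta_1]$.

The main result covers a constant change, $\varepsilon_n=1$, as well as a shrinking change, $\varepsilon_n\to0$.

**Theorem 2.1** *Fix $K$ and $\Delta\neq0$ with $\delta<\infty$. Consider (1.1) and (1.2) with change $\varepsilon_n\Delta$, where $0<\varepsilon_n\le1$, and put $\delta_n=\varepsilon_n\delta$. If*

$$\alpha_n\to0\qquad\text{and}\qquad\log(1/\alpha_n)=o(n\delta_n^2), \tag{2.6}$$

*then*

$$R_n(\alpha_n)\sim\frac{\log(1/\alpha_n)}{J(\delta_n)}. \tag{2.7}$$

*The estimator (2.5) with $N=\lfloor\gamma n\rfloor$ and $y=\log(3/\alpha_n)$ attains this radius to first order, uniformly over $\mu$, $k^*$ and all centered error laws with covariance $K$.*

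*If the errors are Gaussian, the same estimator attains the radius $(4+o(1))\log(1/\alpha_n)/\delta_n^2$. No estimator has a smaller constant for Gaussian errors.*

For shrinking changes $J(\delta_n)\sim\delta_n^2/4$, so two moments suffice for the exact Gaussian constant. For a fixed change there is a strict loss. For instance, $J(2)\approx0.93$ and $J(4)\approx2.1$, against the Gaussian values $1$ and $4$.

Brownian approximations suggest a half-width of the form $C\log(1/\alpha)/\delta^2$. Since $J$ grows only logarithmically, every such rule fails for large $\delta$ and small $\alpha$, whichever estimator it is centered at. On the other hand, Proposition 2.1(iv) gives $J(\delta)>\delta^2/8$ for $\delta\le3$. In that range the exponent of (2.5) under the worst errors exceeds the exponent that (1.4) allows the principal component estimator under Gaussian errors.

The next theorem shows that neither identical distribution nor the second condition in (2.6) can be dropped.

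**Theorem 2.2** *Let the change be fixed, with $\delta<\infty$.*

*(i) In the definition of $R_n$, allow independent centered errors with covariance $K$ that need not be identically distributed. Then (2.6) implies*

$$R_n(\alpha_n)\sim\frac{\log(1/\alpha_n)}{\log(1+\delta^2/4)}.$$

*The same holds for the class of martingale differences with conditional covariance at most $K$.*

*(ii) For independent, identically distributed errors, if $n^{-1}\log(1/\alpha_n)\to c$ with $0<c<(1/2-\gamma)J(\delta)$, then*

$$\liminf_{n\to\infty}\frac{R_n(\alpha_n)J(\delta)}{\log(1/\alpha_n)}>1.$$

The upper bound in part (i) uses $\mu$, $\Delta$ and $K$. No adaptation is claimed for these larger classes.

## 3 Finite sample behavior

The first result contains no condition on eigenvalue gaps, dimension or higher moments.

**Theorem 3.1** *Let the errors be independent and identically distributed, and let $N\le k^*\le n-N$ and $y\ge1$.*

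*(i) Without any moment assumption,*

$$P(\hat J\,|\hat k_n-k^*|\ge x)\le2e^{-x}+e^{-y},\qquad x>0.$$

*(ii) For $\eta\in(0,1)$ and $D<\infty$ there is a constant $C=C(\eta,D)$ with the following property. Suppose that $v\in H$ and $d\in(0,D]$ satisfy*

$$\langle v,\Delta\rangle=1,\qquad\mathbb E\langle v,Y_1\rangle^2\le d^{-2},\qquad N\ge C\big(\|v\|^2\,\mathbb E\|Y_1\|^2+y\,d^{-2}\big). \tag{3.1}$$

*Then $\hat J\ge(1-\eta)J(d)$ with probability at least $1-e^{-y}$, and*

$$P(|\hat k_n-k^*|\ge x)\le2e^{-(1-\eta)J(d)x}+e^{-y},\qquad x>0. \tag{3.2}$$

*(iii) If in addition $\mathbb E e^{t\langle v,Y_1\rangle}\le e^{t^2/(2d^2)}$ for all real $t$, then (ii) holds with $d^2/4$ in place of $J(d)$.*

The estimator uses none of $v,d,\eta,D$. With $y=\log(3/\alpha)$, part (i) shows that $\hat k_n\pm y/\hat J$ is a confidence interval of level at least $1-\alpha$. It is taken to be the whole range if $\hat J\le0$.

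As an example, take $v=\Delta/\|\Delta\|^2$ and $d=\|\Delta\|/\|K\|^{1/2}\le D$. Then (3.1) reads

$$N\|\Delta\|^2\ge C(\operatorname{tr}K+y\|K\|).$$

Dimension and confidence enter additively, as in sub-Gaussian mean estimation (Lugosi and Mendelson, 2019).

**Theorem 3.2** *Let $\delta<\infty$, and let*

$$Y_i=Z_i\Delta+G_i, \tag{3.3}$$

*where $P(Z_i=j)=u_j^2$, the $G_i$ are centered Gaussian with covariance $K-\delta^{-2}\Delta\otimes\Delta$, and all these variables are independent. Then $Y_i$ is centered, has covariance $K$, and $\mathbb E e^{t\|Y_i\|}<\infty$ for every $t$. For any estimator $\tilde k$ and any two admissible dates $k$ and $k+2m$, $m\in\mathbb N$,*

$$\max_{k^*\in\{k,k+2m\}}P(|\tilde k-k^*|\ge m)\ge\frac{e^{-J(\delta)m}}{2\pi\big(1+2\sqrt{m(e^{J(\delta)/2}-1)}\big)}. \tag{3.4}$$

*For Gaussian errors with covariance $K$, (3.4) holds with $\delta^2/4$ in place of $J(\delta)$.*

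Thus (2.7) is unchanged if finite fourth moments, or even finite exponential moments, are required. For a fixed change and fixed $m$, taking $y=\sqrt n$ in (3.2) gives the limiting upper bound $2e^{-J(\delta)m}$. This differs from (3.4) by a factor of order $\sqrt m$.

The optimality statements concern the error of a point estimator, or equivalently intervals of fixed width. They do not concern the expected length of intervals of random width. The optimization that defines $\hat\psi$ is not convex, and we do not address its computation.

## 4 Proofs

Subsection 4.1 treats the extremal problem. Subsections 4.2 and 4.3 prove the finite sample bounds, and Subsection 4.4 derives the asymptotic results.

### 4.1 Preliminary calculations

The constant in the first lemma is that of the Hellinger bound of Nishiyama (2020).

**Lemma 4.1** *Let $\mathbb EZ=0$ and $\mathbb EZ^2\le\delta^{-2}$. Put $r=(\delta^{-2}+1/4)^{1/2}$ and $\chi_\delta(z)=\operatorname{arsinh}\{\delta(z-1/2)/(2r)\}$. Then $\mathbb E e^{\chi_\delta(Z)}$ and $\mathbb E e^{-\chi_\delta(Z+1)}$ are at most $(1+\delta^2/4)^{-1/2}$. The first inequality is strict unless $|Z-1/2|$ is constant.*

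**Proof.** We have $e^{\pm\operatorname{arsinh}x}=\sqrt{1+x^2}\pm x$ and $\mathbb E(Z\mp1/2)^2\le r^2$. By Jensen's inequality both expectations are at most

$$\sqrt{1+\delta^2/4}-\frac{\delta}{4r}=(1+\delta^2/4)^{-1/2}.$$

Strict concavity of the square root gives the last claim. □

**Proof of Proposition 2.1.** *Parts (i) and (ii).* A trial vector supported on $\{0,1\}$ with small $u_1>0$ shows that $E(\tau)>0$. The unit vectors with $\sum j^2u_j^2\le1/\tau$ form a compact subset of $\ell^2$, on which the functional in (2.1) is upper semicontinuous. A maximizer therefore exists, and it satisfies

$$u_{j-1}+u_{j+1}=2\{E(\tau)+\tau j^2\}u_j. \tag{4.1}$$

If $u$ is a maximizer, so is $|u|$. By (4.1), $|u|$ has no zero, and then $u$ has constant sign. Two maximizers thus cannot be orthogonal. Hence the positive maximizer is unique, and therefore even. With $b_j=\sup_{i\ge j}u_i$, equation (4.1) gives $b_j\le b_{j-1}/(\tau j^2)$ for $j\ge1$, which proves the decay.

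Allowing complex sequences in (2.1), with $\operatorname{Re}u_j\bar u_{j+1}$ in the first sum, does not increase the maximum. By Parseval's identity,

$$E(\tau)=\max_f\frac{\int_0^{2\pi}(\cos t\,|f(t)|^2-\tau|f'(t)|^2)\,dt}{\int_0^{2\pi}|f(t)|^2\,dt}, \tag{4.2}$$

where $f\neq0$ ranges over the $2\pi$-periodic functions with square integrable derivative. The substitution $t=2z+\pi$ in the corresponding eigenvalue equation gives

$$E(\tau)=-\frac{a_0(q)}{2q},\qquad q=2/\tau.$$

As a simple isolated eigenvalue under a bounded linear perturbation, $a_0(q)$ is real analytic in $q$ (Kato, 1976, Chapter VII).

Let $V(\tau)=\sum j^2u_j^2$ for the maximizer at $\tau$. Inserting this vector at other values of $\tau$ gives a supporting line of the convex function $E$. So $V=-E'$ is continuous. We have $V(\tau)\le1/\tau\to0$ as $\tau\to\infty$.

As $\tau\to0$, trial vectors that are constant on long intervals show that $E(\tau)\to1$. Then $\sum(u_j-u_{j+1})^2\to0$, so

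$$\sup_ju_j^2\le\sum_j|u_j^2-u_{j+1}^2|\to0,$$

and hence $V(\tau)\to\infty$. Therefore some $\tau$ satisfies $V(\tau)=\delta^{-2}$. By convexity it attains the minimum in (2.2), and $\rho(\delta)=\sum u_ju_{j+1}$. This proves (i) and (ii).

*Part (iii).* We first show that shifting the lattice does not help: for every real $x$ and every finitely supported real sequence $(c_j)$,

$$\sum_jw(x+j)c_j^2-2\sum_jc_jc_{j+1}\ge0. \tag{4.3}$$

Let $f(t)=\sum c_je^{\mathrm i(x+j)t}$. The means of $|f|^2$, $\cos t\,|f|^2$ and $|f'|^2$ over $[0,2\pi]$ are $\sum c_j^2$, $\sum c_jc_{j+1}$ and $\sum(x+j)^2c_j^2$. The function $|f|$ is periodic and Lipschitz, and $||f|'|\le|f'|$ almost everywhere. Applying (4.2) to $|f|$ gives (4.3).

Define $h(x)$ as the infimum of the left side of (4.3) over the finitely supported sequences with $c_0=1$ and $c_j=0$ for $j<0$. Then $0\le h\le w$. Separating the first coordinate gives

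$$h(x)=\inf_{c\in\mathbb R}\{w(x)-2c+c^2h(x+1)\}.$$

Since $h(x)\ge0$, this forces $h(x+1)>0$, and (2.3) follows.

Choose $x_0>0$ with $w(x_0)\ge4$. For $x\ge x_0$, the inequality $\sum c_jc_{j+1}\le\sum c_j^2$ gives $h(x)\ge2$. For such $x$ the map $z\mapsto w(x)-1/z$ sends $[2,\infty)$ into itself with Lipschitz constant $1/4$. The continued fraction

$$h(x)=w(x)-\cfrac1{w(x+1)-\cfrac1{w(x+2)-\cdots}}$$

therefore converges uniformly on $[x_0,\infty)$, and $h$ is continuous there. Equation (2.3) and positivity extend the continuity to $\mathbb R$.

*Part (iv).* As a function of $\delta^{-2}$, $\rho$ is positive and concave, so $J$ is continuous. Let $P(Z=j)=u_j^2$. The inequality of arithmetic and geometric means and Lemma 4.1 give

$$\rho(\delta)=\sum_ju_ju_{j-1}\le\tfrac12\,\mathbb E\big[e^{\chi_\delta(Z)}+e^{-\chi_\delta(Z+1)}\big]<(1+\delta^2/4)^{-1/2}.$$

Next let $p$ be the centered normal density with variance $\delta^{-2}$. By (2.3),

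$$e^{-\delta^2/8}=\int\sqrt{p(x)p(x-1)}\,dx\le\frac12\int\Big\{p(x)h(x)+\frac{p(x-1)}{h(x)}\Big\}dx=\frac12\int p(x)w(x)\,dx=\rho(\delta).$$

Equality would require $h(x)=\exp\{\delta^2(2x-1)/4\}$, which contradicts $h\le w$.

Finally let $\delta>1$. The unit trial vector on $\{-1,0,1\}$ with entries $1/(\sqrt2\delta)$ at $\pm1$ gives $\rho(\delta)\ge\sqrt2\,\delta^{-1}\sqrt{1-\delta^{-2}}$. For the sequence in (ii),

$$\rho(\delta)\le u_0(u_1+u_{-1})+\sum_{j\ne0}u_j^2\le\sqrt2\,\delta^{-1}+\delta^{-2}.$$

Thus $\rho(\delta)\sim\sqrt2/\delta$. □

### 4.2 Proof of Theorem 3.1

We first analyze (2.5) for a fixed score, and then show that a good score is always available.

**Lemma 4.2** *Let $\bar k$ be given by (2.5) with a fixed function $\psi$ and fixed numbers $\beta_0,\beta_1$ satisfying $\beta_0+\beta_1>0$. Put*

$$M=\max_k\big\{S(k)-S(k^*)+\beta_1(k-k^*)_++\beta_0(k^*-k)_+\big\}.$$

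*Then $(\beta_0+\beta_1)|\bar k-k^*|\le M$. If $P_0e^\psi\le e^{-\beta_0}$ and $P_1e^{-\psi}\le e^{-\beta_1}$, then $P(M\ge x)\le2e^{-x}$ for $x>0$.*

**Proof.** We have $(\beta_0+\beta_1)(\bar k-k^*)=M_1-M_0$, where

$$M_1=\max_k\{S(k)-S(k^*)+\beta_1(k-k^*)\},\qquad M_0=\max_k\{S(k)-S(k^*)-\beta_0(k-k^*)\}.$$

Both are nonnegative, and both are at most $M$ because $-\beta_0<\beta_1$. This proves the first claim.

Under the stated conditions,

$$\prod_{i=1}^le^{\beta_1-\psi(X_{k^*+i})}\qquad\text{and}\qquad\prod_{i=1}^le^{\beta_0+\psi(X_{k^*+1-i})}$$

are nonnegative supermartingales in $l$ starting at one. The larger of their maxima is $e^M$. Each reaches $e^x$ with probability at most $e^{-x}$, by Ville's inequality. □

**Lemma 4.3** *For $\eta\in(0,1)$ and $D<\infty$ there are a finite set $\mathcal G$ of links and constants $\epsilon>0$ and $C_0$ with the following property. For each $d\in(0,D]$ there are $g\in\mathcal G$ and $B_0\in[d/C_0,C_0d]$ such that*

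$$\mathbb E e^{Bg(U)}+\mathbb E e^{-Bg(U+d)}\le2e^{-(1-\eta)J(d)/2} \tag{4.4}$$

*whenever $|B/B_0-1|\le\epsilon$ and $\mathbb EU^2\le1$. The same statement holds with $d^2/4$ in place of $J(d)$ for the class of $U$ satisfying $\mathbb E e^{tU}\le e^{t^2/2}$ for all $t$.*

**Proof.** Write $[x]_T=\max(-T,\min(x,T))$.

*Small $d$.* For an integer $T\ge3$ take $g(x)=[x]_T/T$ and $B_0=Td/2$, and put $\kappa=B/B_0\in[1/2,2]$. For $d\le1$, Taylor's formula gives, uniformly in $x$,

$$e^{Bg(x)}+e^{-Bg(x+d)}=2-\frac{\kappa d}2\big([x+d]_T-[x]_T\big)+\frac{\kappa^2d^2}4[x]_T^2+O_T(d^3).$$

The difference in parentheses is nonnegative, and it equals $d$ if $|x|\le T-1$. By Chebyshev's inequality the left side of (4.4) is at most

$$2-\frac{\kappa d^2}2\Big(1-\frac1{(T-1)^2}\Big)+\frac{\kappa^2d^2}4+O_T(d^3).$$

Choose $T$ large, then $\epsilon$ and $d_0$ small. For $d\le d_0$ this expression is at most $2-(1-\eta)d^2/4\le2e^{-(1-\eta)d^2/8}$. Since $J(d)\le d^2/4$, both assertions hold for $d\le d_0$.

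*The range $d_0\le d\le D$.* Fix $d$, and take $h,w$ from Proposition 2.1 with $\delta=d$. For $T\ge2$ let $B_0=\log T$ and $\phi=[\log h]_{B_0}$. By (2.3),

$$e^{\phi(z)}+e^{-\phi(z+1)}\le w(z)+2/T.$$

Choose $A$ such that $w(z)\ge2T$ for $|z|\ge A$. Since $\phi$ is continuous, there is a link $g$ for which $B_0g(dz)$ is as close as we wish to $\phi(z)$, uniformly on $|z|\le A+1$. We can thus arrange that

$$e^{B_0g(dz)}+e^{-B_0g(dz+d)}\le w(z)+3/T \tag{4.5}$$

for $|z|\le A$. For $|z|>A$ the left side is at most $2T$, so (4.5) holds on all of $\mathbb R$.

Put $z=U/d$. For $B=B_0$ the left side of (4.4) is then at most $2\rho(d)+3/T$. For large $T$ this is strictly smaller than the right side.

Because $g$ is bounded and Lipschitz, the supremum over $U$ of the left side of (4.4) is continuous in $(B,d)$. The function $J$ is continuous too. So the same link works in a neighborhood of $(B_0,d)$, and a finite cover of $[d_0,D]$ proves the first assertion.

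For the second assertion, the function $\phi(x)=dx/2-d^2/4$ satisfies

$$\mathbb E e^{\phi(U)}+\mathbb E e^{-\phi(U+d)}\le2e^{-d^2/8}.$$

Clipping it at $\pm\log T$ adds at most $2/T$. The clipped function, divided by $\log T$, is a uniform limit of links. The same covering argument applies. □

**Proof of Theorem 3.1.** The Appendix provides an event $\Omega_0$, determined by the two end samples, with $P(\Omega_0)\ge1-e^{-y}$. On this event every score (2.4) satisfies

$$|(\hat P_0-P_0)e^\psi|+|(\hat P_1-P_1)e^{-\psi}|\le\operatorname{pen}(\psi)\le C_jBe^B\,\frac{\|v\|(\mathbb E\|Y_1\|^2)^{1/2}+\sqrt{y+s}}{\sqrt N}. \tag{4.6}$$

Here $C_j$ depends only on $j$. The first inequality needs no moments.

On $\Omega_0$ we therefore have $P_0e^{\hat\psi}\le e^{-\hat\beta_0}$ and $P_1e^{-\hat\psi}\le e^{-\hat\beta_1}$. The middle observations are independent of the end samples. Applying Lemma 4.2 conditionally on the latter gives

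$$P\big(\Omega_0\cap\{\hat J|\hat k_n-k^*|\ge x\}\big)\le2e^{-x}. \tag{4.7}$$

This proves (i).

For (ii), apply Lemma 4.3 with $\eta/2$ to $U=d\langle v,Y_1\rangle$. Put

$$s=\lceil B_0\sqrt N\rceil,\qquad B=s/\sqrt N,\qquad\psi(x)=Bg(\langle dv,x-\mu\rangle).$$

Condition (3.1) gives $Nd^2\ge C$. For large $C$ we thus have $|B/B_0-1|\le\epsilon$ and $B\le2C_0d$. By (4.4) and the inequality of arithmetic and geometric means,

$$-\log P_0e^\psi-\log P_1e^{-\psi}\ge(1-\eta/2)J(d).$$

Both expectations are at least $e^{-B}$. Hence, on $\Omega_0$,

$$\hat J\ge(1-\eta/2)J(d)-4e^B\operatorname{pen}(\psi)-1/N.$$

By (4.6), applied with direction $dv$, the two subtracted terms are together at most

$$C'd^2\Big\{\Big(\frac{\|v\|^2\mathbb E\|Y_1\|^2}N\Big)^{1/2}+\Big(\frac y{Nd^2}\Big)^{1/2}+(Nd^2)^{-1/4}\Big\},$$

where $C'$ depends only on $\eta$ and $D$. By Proposition 2.1(iv), $J(d)/d^2$ is bounded away from zero on $(0,D]$. For sufficiently large $C$, condition (3.1) therefore gives $\hat J\ge(1-\eta)J(d)$ on $\Omega_0$. Now (3.2) follows from (4.7).

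Part (iii) follows in the same way from the second assertion of Lemma 4.3. □

### 4.3 Proof of Theorem 3.2

The next lemma is a version of the classical tilting argument of Shannon, Gallager and Berlekamp (1967).

**Lemma 4.4** *Let $Q_i,Q_i'$, $1\le i\le l$, be pairs of equivalent laws with affinities $\varrho_i=\int\sqrt{dQ_i\,dQ_i'}$. Suppose that $\xi_i=\frac12\log(dQ_i'/dQ_i)$ is symmetric under the law $\sqrt{dQ_i\,dQ_i'}/\varrho_i$. Put $\nu^2=2\sum_i(\varrho_i^{-1}-1)$.*

*Then the two error probabilities of any randomized test between the product laws sum to at least $e^{-\nu}\prod_i\varrho_i$. If all pairs are the same and $l$ is even, $e^{-\nu}$ may be replaced by $1/\{\pi(1+\nu)\}$.*

**Proof.** The smallest sum of error probabilities is the integral of the minimum of the two product densities. It equals $\mathbb E e^{-|\xi|}\prod_i\varrho_i$, where $\xi=\sum_i\xi_i$ and the expectation is under the product of the tilted laws.

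Since $\mathbb E\cosh\xi_i=1/\varrho_i$, we have $\mathbb E\xi^2\le\nu^2$. Jensen's inequality gives the first bound.

In the second case the characteristic function of $\xi$ is an even power of a real function, so it is nonnegative. It is also at least $1-\nu^2t^2/2$. Therefore

$$\mathbb E e^{-|\xi|}=\frac1\pi\int\frac{\mathbb E\cos(t\xi)}{1+t^2}\,dt\ge\frac{\arctan(1/\nu)}\pi\ge\frac1{\pi(1+\nu)}.\qquad\square$$

**Proof of Theorem 3.2.** By (1.3), the trace class operator $K-\delta^{-2}\Delta\otimes\Delta$ is nonnegative, so $G_i$ exists. The moment claims follow from Proposition 2.1(ii) and the exponential integrability of Gaussian norms.

The observations are obtained from the scalar sequence $Z_i+\mathbb I\{i>k^*\}$ by a randomization that does not involve $k^*$. Under the two dates, the laws of this sequence differ in exactly $2m$ coordinates. There they are $(u_j^2)$ and $(u_{j-1}^2)$, with affinity $\rho(\delta)$. The reflection $j\mapsto1-j$ interchanges these two laws, which gives the symmetry required in Lemma 4.4.

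The events $\{|\tilde k-k|<m\}$ and $\{|\tilde k-k-2m|<m\}$ are disjoint. The two probabilities in (3.4) therefore dominate the error probabilities of a test. The second bound of Lemma 4.4, with $\nu^2=4m(e^{J(\delta)/2}-1)$, gives (3.4).

For Gaussian errors take $Z_i$ normal with variance $\delta^{-2}$ in (3.3). The affinity is then $e^{-\delta^2/8}$. □

### 4.4 Proofs of Theorems 2.1 and 2.2

**Proof of Theorem 2.1.** By Proposition 2.1(iv), $J(t)/t^2$ extends to a positive continuous function on $[0,\delta]$.

Fix $\eta\in(0,1)$ and $d<\delta$. By (1.3) there is $v$ with $\langle v,\Delta\rangle=1$ and $\langle v,Kv\rangle\le d^{-2}$. Apply Theorem 3.1 with $v/\varepsilon_n$, $\varepsilon_nd$ and $D=\delta$. Condition (3.1) becomes

$$N\varepsilon_n^2\ge C(\|v\|^2\operatorname{tr}K+yd^{-2}),$$

which holds for large $n$ by (2.6). Then (3.2) gives, uniformly over $\mu$, $k^*$ and the error law,

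$$P\Big(|\hat k_n-k^*|\ge\frac{\log(3/\alpha_n)}{(1-\eta)J(\varepsilon_nd)}\Big)\le\alpha_n.$$

As $d\uparrow\delta$, the ratio $J(\varepsilon_nd)/J(\delta_n)$ tends to one uniformly in $n$. The estimator depends on neither $d$ nor $\eta$, so the upper bound follows.

For the lower bound take $m=\lfloor(1-\eta)\log(1/\alpha_n)/J(\delta_n)\rfloor$. Then $m\to\infty$ and $m=o(n)$, so there are two admissible dates at distance $2m$. Since $J(\delta_n)$ is bounded, the right side of (3.4) is at least

$$\frac{c\,\alpha_n^{1-\eta}}{1+\sqrt{\log(1/\alpha_n)}}.$$

This exceeds $\alpha_n$ for large $n$. Hence $R_n(\alpha_n)\ge m$, and (2.7) follows.

The Gaussian assertions follow in the same way from Theorem 3.1(iii) and the last sentence of Theorem 3.2. □

**Proof of Theorem 2.2.** *Part (i).* It suffices to prove the upper bound for martingale differences and the lower bound for independent errors.

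Take $d<\delta$ and $v$ as in the previous proof. Put $\psi(x)=\chi_d(\langle v,x-\mu\rangle)$ and $\varrho=(1+d^2/4)^{-1/2}$. Apply the first, deterministic, claim of Lemma 4.2 with $\beta_0=\beta_1=\beta\in(0,-\log\varrho)$. Bound $e^M$ by the sum over $k$, and apply Lemma 4.1 to each term by successive conditioning. This gives

$$\mathbb E e^M\le\frac{2}{1-e^\beta\varrho}.$$

Thus $P(|\bar k-k^*|\ge x)\le Ce^{-2\beta x}$, with $C$ independent of $n$ and of the errors. Since $2\beta$ can be taken arbitrarily close to $\log(1+\delta^2/4)$, the upper bound follows.

For the lower bound use errors of the form (3.3) and two dates at distance $2m$. Outside the $2m$ disputed coordinates, use the same law for $Z_i$ under both dates. On the disputed coordinates let $Z_i+\mathbb I\{i>k^*\}$ take the two values $1/2\pm r$, with $r$ as in Lemma 4.1. Give the upper value probability $1/2-1/(4r)$ before the change and $1/2+1/(4r)$ after it.

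In both cases $Z_i$ is centered with variance $\delta^{-2}$. The two laws are reflections of each other, and their affinity is $(1+\delta^2/4)^{-1/2}$. Lemma 4.4 gives (3.4) with $\log(1+\delta^2/4)$ in place of $J(\delta)$. The lower bound now follows as in Theorem 2.1.

*Part (ii).* Let $h_j=u_{j-1}/u_j$, so that $h_jh_{1-j}=1$. If $h_j$ were a polynomial in $j$, it would be identically one, contradicting $u\in\ell^2$. So $(h_j)$ is not in the span of $1,j,j^2$, and there is a finitely supported sequence $(c_j)$ with

$$\sum c_j=\sum jc_j=\sum j^2c_j=0,\qquad\sum h_jc_j=1.$$

For small $t>0$, the numbers $p_j=u_j^2+tc_j$ form a positive probability distribution with mean zero and variance $\delta^{-2}$. In (3.3), let $Z_i$ have law $(p_j)$ when $k^*=k+2m$, and law $(p_{-j})$ when $k^*=k$. The affinities on the disputed and on the remaining coordinates are, respectively,

$$\varrho_1=\sum_j\sqrt{p_jp_{1-j}}=\rho(\delta)+t+O(t^2),\qquad\varrho_2=\sum_j\sqrt{p_jp_{-j}}=1-O(t^2).$$

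Each pair of laws is interchanged by a reflection. By the first bound of Lemma 4.4, every estimator satisfies

$$P(|\tilde k-k^*|\ge m)\ge\tfrac12\varrho_1^{2m}\varrho_2^{\,n}e^{-C\sqrt n} \tag{4.8}$$

under one of the two hypotheses.

Put $\zeta=c/J(\delta)$. For small fixed $t$ we have $2\zeta\log\varrho_1+\log\varrho_2>-c$. This remains true when $\zeta$ is replaced by some $\zeta'\in(\zeta,1/2-\gamma)$. With $m=\lceil\zeta'n\rceil$ and $n$ large, two admissible dates at distance $2m$ exist, and (4.8) exceeds $\alpha_n$. The lower limit in (ii) is therefore at least $\zeta'/\zeta>1$. □

## Appendix

### A Verification of equation (4.6)

Write $\Gamma_{j,s}=\mathbb E\hat\Gamma_{j,s}$, $\omega=2(e^B-1)/\sqrt N$ and $L=y+j+s$. Then $\operatorname{pen}(\psi)=6\hat\Gamma_{j,s}(\|v\|)+16\omega\sqrt L$.

**Lemma A.1** *With probability at least $1-e^{-y}$, every score satisfies the first inequality in (4.6) and*

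$$\operatorname{pen}(\psi)\le12\,\Gamma_{j,s}(\|v\|)+34\,\omega\sqrt L.$$

**Proof.** Fix $j,s$ and drop them from the notation. Let $W(t)$ be the supremum of the left side of (4.6) over the scores with $\|v\|\le t$. Symmetrization gives $\mathbb EW(t)\le2\Gamma(t)$.

Changing one of the $2N$ observations changes $W(t)$ or $\hat\Gamma(t)$ by at most $2(e^B-1)/N$. By the bounded differences inequality (McDiarmid, 1989), any function $F$ with this property satisfies

$$P\big(\pm(F-\mathbb EF)>\omega\sqrt x\big)\le e^{-x}$$

for either sign.

The functions $W,\hat\Gamma,\Gamma$ are nondecreasing in $t$. For $i\ge1$ let $I_i$ be the interval $\{t\ge0:(i-1)\omega\le\Gamma(t)<i\omega\}$. If it is nonempty, then $\sup_{I_i}W$, $\sup_{I_i}\hat\Gamma$ and $\inf_{I_i}\hat\Gamma$ are monotone limits along deterministic sequences. They have the same bounded differences, and their means are at most $2i\omega$, at most $i\omega$ and at least $(i-1)\omega$, respectively.

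Outside an event of probability $3\sum_ie^{-L-i}\le2e^{-L}$, we therefore have, for all $i$ and all $t\in I_i$,

$$W(t)/\omega\le2i+\sqrt{L+i},\qquad i-1-\sqrt{L+i}\le\hat\Gamma(t)/\omega\le i+\sqrt{L+i}.$$

Since $\sqrt{L+i}\le\sqrt L+(i+1)/2$, the lower bound yields $i\le2\hat\Gamma(t)/\omega+3+2\sqrt L$. It follows that

$$W(t)\le\omega(3i+\sqrt L)\le6\hat\Gamma(t)+16\omega\sqrt L,\qquad\hat\Gamma(t)\le\omega(2i+\sqrt L)\le2\Gamma(t)+3\omega\sqrt L.$$

These give both claims for the indices $j,s$. Finally, $\sum_{j,s\ge1}2e^{-y-j-s}\le e^{-y}$. □

**Lemma A.2** *There is a constant $C_j$, depending only on $j$, such that*

$$\Gamma_{j,s}(t)\le C_jBe^B\{1+t(\mathbb E\|Y_1\|^2)^{1/2}\}/\sqrt N.$$

**Proof.** The two terms of $\hat\Gamma_{j,s}$ are treated alike. Since $b$ is unrestricted, the mean of the observations can be absorbed in $b$, and $X_i$ can be replaced by $Y_i$. Condition on the $Y_i$.

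Choose $A>0$ such that $g_j$ is constant on $(-\infty,-A]$ and on $[A,\infty)$, and put $c_i=t\|Y_i\|+A$. For $\|v\|\le t$,

$$g_j(\langle v,Y_i\rangle-b)=g_j(z_i),\qquad z_i=\langle v,Y_i\rangle-[b]_{c_i}.$$

The function $F=e^{\pm Bg_j}-1$ has $|F(0)|\le Be^B$ and Lipschitz constant at most $Be^B\operatorname{Lip}(g_j)$. The contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) gives

$$\mathbb E_\sigma\sup_{v,b}\Big|\sum_i\sigma_i\{F(z_i)-F(0)\}\Big|\le2\operatorname{Lip}(F)\,\mathbb E_\sigma\sup_{v,b}\Big|\sum_i\sigma_iz_i\Big|.$$

The part of $z_i$ involving $v$ contributes at most $t(\sum_i\|Y_i\|^2)^{1/2}$ to the last expectation.

For the part involving $b$, arrange the $c_i$ in increasing order. We have $[b]_{c_i}=\operatorname{sign}(b)\,c_i\min(1,|b|/c_i)$, and the last factor lies in $[0,1]$ and is nonincreasing in $i$. Summation by parts and Doob's $L^2$ inequality give

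$$\mathbb E_\sigma\sup_b\Big|\sum_i\sigma_i[b]_{c_i}\Big|\le\mathbb E_\sigma\max_{l\le N}\Big|\sum_{i\le l}\sigma_ic_i\Big|\le2\Big(\sum_ic_i^2\Big)^{1/2}.$$

The constant $F(0)$ contributes at most $Be^B\sqrt N$. Taking expectations over the $Y_i$ and dividing by $N$ proves the lemma. □

Since $e^B-1\le Be^B$, Lemmas A.1 and A.2 imply (4.6), with a larger $C_j$.
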